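# Federated Submodel Training over Hierarchical Networks: The Exact Error Floor and Its Removal via Mask Extrapolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical independent submodel training (HIST) splits a model among $N$ cells, so that no client handles more than one part of it. Its known guarantee for $L$-smooth non-convex losses has an error floor. Under a uniform partition this floor is $6\delta_1^2+48(N-1)L^2R_T^2$, where $\delta_1$ measures heterogeneity across cells and $R_T^2$ is the mean squared norm of the iterates. For the same algorithm and assumptions, we show that the exact worst-case floor is $4(1-1/N)^2L^2R_T^2$. Heterogeneity does not contribute to it, and its coefficient is bounded in $N$. We also find the exact floor for arbitrary masks, and for random masks of unequal sizes when no cell holds more than half of the model. No method that evaluates the losses only on submodels can improve the uniform-partition floor by more than an absolute factor. Finally, we determine when the floor can be removed. If a submodel holds $q$ units and the loss is a sum of terms involving at most $r$ units each, exact stationarity is attainable if and only if $r\le q$. In that case a mask-extrapolated version of HIST attains it at rate $O(T^{-1/3})$, with no bound assumed on heterogeneity or on the iterates.

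## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. Hierarchical FL places edge servers between the clients and the cloud, each serving one cell [3], [4]. This relieves the cloud, but each client must still hold the whole model. Fang, Han and Brinton [1] addressed this with HIST, which brings independent subnetwork training (IST) [5] into the hierarchy. In each round the model is cut into disjoint submodels, and each cell trains one of them.

The saving comes with a bias, because gradients are evaluated at masked models. The main theorem of [1] bounds the mean squared gradient norm by vanishing terms plus two terms that do not vanish. One is proportional to the heterogeneity across cells, and the other grows linearly with the number of cells.

This leaves three questions. Are both terms necessary? Could another algorithm do better with submodels of the same size? For which losses can the floor be eliminated? This paper answers them for full client participation.

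### A. Main Contributions

- We prove a convergence bound for HIST that improves every term of [1, Theorem 1] and allows step sizes up to $1/(24EHL)$ regardless of $N$ (Section III-B). Here $E$ and $H$ are the aggregation periods.
- We construct instances on which HIST attains the new floor, constants included (Section III-C).
- We prove a lower bound for every submodel method, even one with exact gradients and unlimited computation (Section IV). Under a uniform partition it matches the floor of HIST up to an absolute factor.
- We introduce mask-extrapolated HIST, which has no floor when the interaction order of the loss is at most the number of units in a submodel (Section V). This threshold is sharp.

### B. Related Works

**Error floors in submodel training:** A floor proportional to a squared model norm appears for gradient descent with compressed iterates [6] and for FL with pruned local models [7]–[9]. Shulgin and Richtárik [10] computed the bias of IST on quadratics and showed that smaller step sizes do not remove it. Demidovich et al. [11] and Deng, Qiao and Mahdavi [12] proved convergence for a mask-averaged surrogate loss, and their guarantees for the original loss retain a residual. Block-coordinate schemes avoid a floor by using the full model in the forward pass [13], [14], which gives up the storage saving. We know of no earlier sharp floor for general smooth losses and no lower bound covering all submodel methods.

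**Tools from earlier work:** Bhatia, Choi and Davis [15] showed that deleting the diagonal of an $n\times n$ matrix can multiply its norm by $2(1-1/n)$ and no more. Our Lemmas 1 and 2 are nonlinear analogues, and our worst-case instance is built on the reflection that is extremal in that problem. The chi-square penalty for unequal weights, and its removal by normalization, follow Wang et al. [16]. Section IV uses the classical two-point method. Section V combines Richardson-type extrapolation with Minsky–Papert symmetrization [17]. The effect of dropout on interactions of different orders is studied in [18].

## II. Hierarchical Independent Submodel Training

### A. System Model and Formulation

We use the setting of [1]. There are $N\ge2$ cells, and cell $j$ contains a set $\mathcal C_j$ of $n_j$ clients. For $x\in\mathbb R^d$, the client, cell and global losses are

$$F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\,l(x,\xi),\qquad f_j=\frac1{n_j}\sum_{i\in\mathcal C_j}F_i,\qquad f=\frac1N\sum_{j=1}^Nf_j .$$

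We write $\tilde N=\sum_j1/n_j$.

### B. Preliminaries of Model Partitioning

The coordinates are grouped into $m$ *units*. A unit may be a single coordinate or, for example, the weights of one hidden neuron. A mask $p_j^t\in\{0,1\}^d$ selects a set of units, and $P_j^t=\operatorname{diag}(p_j^t)$. In each round $t$,

$$P_j^tP_{j'}^t=0\quad(j\ne j'),\qquad \sum_jP_j^t=I. \tag{1}$$

Let $\mathbb E_t$ denote expectation given the history before the masks of round $t$ are drawn. We distinguish two regimes.

- **(R) Random masks.** The fractions $w_j^t=\|p_j^t\|_1/d$ are set before the draw, and $\mathbb E_tP_j^t=w_j^tI$. The partition is *uniform* if all $w_j^t=1/N$.
- **(A) Arbitrary masks.** Only (1) is required.

### C. Algorithm Description

In round $t$, each client of cell $j$ starts from $P_j^t\bar x^t$, where $\bar x^t$ is the global model. It takes local steps

$$x_i\leftarrow x_i-\gamma P_j^t\nabla l(x_i,\xi) \tag{2}$$

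with fresh independent samples $\xi\sim\mathcal D_i$. After every $H$ steps, the models in each cell are replaced by their average. Let $\bar x_j^{t,e}$ be the cell model after $e$ such aggregations, and let $\hat x^{t,e}=\sum_j\bar x_j^{t,e}$. After $E$ aggregations, the cloud sets $\bar x^{t+1}=\hat x^{t,E}$.

The initial model $\bar x^0$ is deterministic. We study the first quantity below, and the second appears in the bounds:

$$\mathcal G_T=\frac1{TE}\sum_{t=0}^{T-1}\sum_{e=0}^{E-1}\mathbb E\|\nabla f(\hat x^{t,e})\|^2,\qquad R_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\bar x^t\|^2 .$$

## III. Convergence Analysis of HIST

The analysis of [1] compares each submodel with the full model, at a cost of $\sum_j\|P_jx-x\|^2=(N-1)\|x\|^2$. We compare both with a shrunken copy of the model and use

$$\sum_j\big\|P_jx-\tfrac2Nx\big\|^2=\|x\|^2 .$$

We also average over the masks before taking norms. Under a uniform partition, this turns heterogeneity from a bias into a variance.

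### A. Assumptions

The assumptions are those of [1]. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1.** $f\ge f_*$. We write $\Delta=f(\bar x^0)-f_*$.

**Assumption 2.** Every $F_i$ is $L$-smooth.

**Assumption 3.** $\mathbb E_{\xi\sim\mathcal D_i}\nabla l(x,\xi)=\nabla F_i(x)$ for all $x,i$.

**Assumption 4.** $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla l(x,\xi)-\nabla F_i(x)\|^2\le\sigma^2$ for all $x,i$.

**Assumption 5.** $\frac1N\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\delta_1^2$ for all $x$.

**Assumption 6.** $\frac1{n_j}\sum_{i\in\mathcal C_j}\|\nabla F_i(x)-\nabla f_j(x)\|^2\le\delta_2^2$ for all $x,j$.

A function is *separable* if it is a sum of functions of single units. We call $\Lambda\in[0,L]$ a *coupling constant* if, for some differentiable separable $g$, every $f_j-g$ is $\Lambda$-smooth. This adds no assumption, since $\Lambda=L$ always qualifies. For convex cell losses, $g=\frac L4\|x\|^2$ gives $\Lambda=L/2$.

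### B. Upper Bound

#### 1) Analytical Results

Let $\kappa_0(w)=2w(1-w)$ for $w\le\frac12$, and $\kappa_0(w)=\sqrt{w(1-w)}$ for $w\ge\frac12$. The masks enter the bound through the following constants.

| Regime | $\chi_t^2$ | $\kappa^t$ | $\rho_t$ | $\nu$ |
|---|---|---|---|---|
| (R) | $N\sum_j(w_j^t)^2-1$ | $\sum_j\kappa_0(w_j^t)$ | $N\max_jw_j^t$ | $1$ |
| (A) | $N-1$ | $2(1-1/N)$ | $N-1$ | $N$ |

In both regimes $\chi_t^2\le\rho_t$. Since $\kappa_0$ is concave, we also have $\kappa^t\le2(1-1/N)$. Define

$$B_t=\chi_t\delta_1+\kappa^t\Lambda\|\bar x^t\|,\qquad V_t=\sqrt{\rho_t}\,\delta_1+3L\|\bar x^t\|,\qquad \omega=\gamma L\big(\sqrt\nu H\delta_2+\sqrt{NH}\,\sigma\big).$$

**Theorem 1.** *Let Assumptions 1–6 hold and let $\theta:=\gamma EHL\le1/24$. In either regime, HIST satisfies*

$$\mathcal G_T\le\frac{2\Delta}{\gamma TEH}+24\gamma L\tilde N\sigma^2+11\omega^2+\frac1T\sum_{t=0}^{T-1}\mathbb E\big[(B_t+2\omega)^2+96\,\theta V_t^2\big]. \tag{3}$$

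*The same bound holds for $\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar x^t)\|^2$.*

*Proof.* See Appendix A.

Apart from the first term, the only part of (3) without a factor $\gamma$ is $\frac1T\sum_t\mathbb EB_t^2$. We call it the *floor*.

**Corollary 1.** *Under a uniform partition and with $\gamma=1/(24EHL\sqrt T)$, for every $T\ge1$,*

$$\mathcal G_T\le4\Big(1-\frac1N\Big)^2\Lambda^2R_T^2+\frac1{\sqrt T}\Big(48L\Delta+\frac{\tilde N\sigma^2}{EH}+8\delta_1^2+73L^2R_T^2+\frac{\delta_2^2+N\sigma^2/H}{4E^2}\Big).$$

*This requires Assumptions 1–4, and Assumptions 5 and 6 only at the point $x=0$.*

For unequal sizes, rescaling the step sizes removes heterogeneity from the floor. Let $\Gamma^2=\frac1N\sum_j\frac1{n_j}\sum_{i\in\mathcal C_j}\|\nabla F_i(0)\|^2$.

**Corollary 2.** *Let Assumptions 1–4 hold in regime (R) with fixed fractions $w_j>0$. Put $C=1/(N\min_jw_j)$ and $\gamma=1/(24CEHL\sqrt T)$. If cell $j$ uses step size $\gamma/(Nw_j)$, then, with an absolute implied constant,*

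$$\mathcal G_T\le4\Lambda^2R_T^2+O\Big(\frac{C^2}{\sqrt T}\Big(L\Delta+\Gamma^2+L^2R_T^2+\frac{N\sigma^2}{EH}\Big)\Big).$$

*Proof.* Both corollaries are proved in Appendix A.

#### 2) Implications of Theorem 1 and Its Corollaries

*Number of cells:* Under a uniform partition, the floor is at most $4L^2R_T^2$ for every $N$. It is at most $L^2R_T^2$ for convex losses.

*Heterogeneity:* In regime (R), $\delta_1$ enters the floor only through the imbalance $\chi_t$, which is zero for equal sizes. The within-cell heterogeneity $\delta_2$ never enters it.

*Submodel sizes:* The latency optimization in [1] caps the mask sizes in order to control a heterogeneity floor. With the step sizes of Corollary 2, that floor is absent for all positive sizes. Imbalance then costs only a factor in the vanishing term.

### C. Matching Lower Bound

**Theorem 2.** *Consider either regime (R) with fixed fractions $w_j\le\frac12$, or regime (A) with one fixed partition in which all $w_j=1/N$. Let $\chi,\kappa$ be the corresponding constants. Fix $\delta_1,R\ge0$ and $\Lambda\in[0,L]$ with $2\Lambda\max_jw_j<L$.*

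*There are losses with coupling constant $\Lambda$ that satisfy Assumptions 1–6 with $\sigma=\delta_2=0$, and a point $z$ with*

$$\|z\|=R,\qquad\|\nabla f(z)\|=\chi\delta_1+\kappa\Lambda R,$$

*such that, for every $\bar x^0$ and all $\gamma,E,H$ with $\theta\le1/24$,*

$$\limsup_{t\to\infty}\ \max_e\ \mathbb E\|\hat x^{t,e}-z\|^2=O(\theta).$$

*Proof.* See Appendix A.

Let $T\to\infty$ and then $\gamma\to0$. On this instance $R_T\to R$, and both $\mathcal G_T$ and the right side of (3) tend to $(\chi\delta_1+\kappa\Lambda R)^2$. The floor is therefore attained for every pair $(\delta_1,R)$.

The condition $2\Lambda\max_jw_j<L$ excludes only $\Lambda=L$ with $\max_jw_j=\frac12$. In that case, letting $\Lambda\uparrow L$ shows that the floor is still the exact supremum.

### D. Comparison with Convergence Analysis of Existing Works

Theorem 1 of [1] requires

$$\gamma L\le\min\Big\{\frac1{45\sqrt NEH},\ \frac{\tilde N}{NH},\ \frac1{NH^2},\ \frac1{N(N+1)E^2H^2}\Big\}. \tag{4}$$

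In regime (R), condition (4) gives $\theta<1/63$ and $\omega^2\le\gamma L\delta_2^2+2\gamma L\tilde N\sigma^2$. We also have

- $(B_t+2\omega)^2\le\frac54B_t^2+20\omega^2$,
- $B_t^2\le2\rho_t\delta_1^2+8L^2\|\bar x^t\|^2$,
- $V_t^2\le2\rho_t\delta_1^2+18L^2\|\bar x^t\|^2$.

Write $\bar\rho=\frac1T\sum_t\mathbb E\rho_t$. Even after these crude relaxations, every coefficient of (3) is smaller than its counterpart in [1].

| Term | $\frac{\Delta}{\gamma TEH}$ | $\gamma L\tilde N\sigma^2$ | $\gamma L\delta_1^2$ | $\gamma L\delta_2^2$ | $\bar\rho\,\delta_1^2$ | $L^2R_T^2$ |
|---|---|---|---|---|---|---|
| [1, Theorem 1] | 4 | 100 | 1356 | 60 | 6 | $48(N-1)$ |
| (3), relaxed | 2 | 86 | 0 | 31 | 5.6 | 38 |

**Remark 1.** Theorem 1 of [1] is worded for arbitrary masks, but its proof takes them to be random (Proposition 1 there). This is why we compare in regime (R). The randomness is necessary. In regime (A), the instance of Theorem 2 with $R=0$ and $\bar x^0=0$ never moves and has $\mathcal G_T=(N-1)\delta_1^2$. This exceeds $6\delta_1^2$ when $N\ge8$ and $\delta_1>0$.

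Later analyses of related algorithms also have floors that grow with the size of the system. The coefficient in [9] is proportional to the number of clients. For Bernoulli masks of density $w$, the residual in [12] is $d(1-w)(G^2+L^2\|x\|^2)$, where $G$ bounds the gradients. Lemma 1 covers such masks as well. At a stationary point of the surrogate in [12], it gives $\|\nabla f(x)\|^2\le(\kappa_0(w)/w)^2L^2\|x\|^2\le4L^2\|x\|^2$, with no dependence on $d$ or $G$.

## IV. A Lower Bound for All Submodel Methods

A *$q$-submodel method* is a possibly randomized procedure that learns about the losses only through values and gradients at points with at most $q$ nonzero units. It may make any number of adaptive queries, and its output $\hat x$ may be dense. Rescaled masks, importance-based masks and control variates all fit this definition, as long as the losses are evaluated only at such points.

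A function has *interaction order at most $r$* if it is a sum of functions that each depend on at most $r$ units. Every function has order at most $m$.

**Theorem 3.** *Let $q<r\le m$, $0<\Lambda\le L/3$ and $R>0$. Put $\alpha=\sqrt{1-q/r}$ and $\tau=\alpha/(2-\alpha)$. For every $q$-submodel method, there is an $L$-smooth, $L/3$-strongly convex loss $f$, with coupling constant $\Lambda$ and interaction order at most $r$, such that*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{\tau^2\Lambda^2}2\,\mathbb E\max\{R^2,\|\hat x\|^2\}.$$

*This holds even if all clients share the loss $f$ and gradients are exact.*

*Proof.* See Appendix A.

For $r=m$ and $q\le m/2$, we have $\tau^2/2>1/7$. If $\Lambda>L/3$, apply the theorem with $L/3$ in place of $\Lambda$. Thus, for every $\Lambda\le L$, every such method has worst-case error at least $\Lambda^2\mathbb E\|\hat x\|^2/63$. By comparison, HIST with a uniform partition and a uniformly chosen output $\bar x^t$ has floor at most $4\Lambda^2\mathbb E\|\hat x\|^2$.

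## V. Mask-Extrapolated HIST Algorithm

Theorem 3 does not cover losses of order $r\le q$. All quadratics have order at most two. So does the squared loss of a one-hidden-layer network, with neurons as units. Such a network satisfies Assumptions 1–4 if, for example, it has tanh activations, fixed output weights and bounded data. Standard IST is biased even on quadratics [10]. We now remove the bias without enlarging the submodels.

### A. Algorithm Description

Let $m=Nq$ and $1\le r\le q$. For $s=0,\dots,r$, define

$$q_s=\Big\lfloor\frac{sq}r\Big\rfloor,\qquad c_s=\prod_{s'\in\{0,\dots,r\}\setminus\{s\}}\frac{m-q_{s'}}{q_s-q_{s'}},\qquad\text{and put}\qquad C=\frac1N\sum_{s=1}^r|c_s| .$$

In each round, the cloud orders the units uniformly at random and gives the $j$-th group of $q$ consecutive units to cell $j$. Let $Q_{j,s}$ project onto the first $q_s$ units of that group, so that $Q_{j,r}=P_j^t$. The local step (2) is replaced by

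$$x_i\leftarrow x_i-\frac\gamma N\sum_{s=1}^rc_s\,Q_{j,s}\nabla l(Q_{j,s}x_i,\xi). \tag{5}$$

Aggregation is unchanged. Each client stores and transmits the same submodel as in HIST, and evaluates $r$ gradients per step on nested parts of it. For $r=1$, step (5) is step (2).

### B. Convergence Analysis of Mask-Extrapolated HIST

**Theorem 4.** *Let Assumptions 1–4 hold and let $f$ have interaction order at most $r\le q$. With $\gamma=1/(32CEHL\,T^{2/3})$, mask-extrapolated HIST satisfies, for every $T\ge1$,*

$$\mathcal G_T\le\frac{128CL\Delta}{T^{1/3}}+\frac{C^2}{T^{2/3}}\Big(48\big(\Gamma+L\|\bar x^0\|\big)^2+\frac{2N\sigma^2}{EH}\Big).$$

*Proof.* See Appendix A.

The right side involves only the problem data and tends to zero. Together with Theorem 3, this shows that $q$-submodel methods can reach arbitrarily small gradients on all losses of order at most $r$ if and only if $r\le q$.

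**Remark 2.** If $r$ divides $q$, then $|c_s|\le(rN)^r/(s!(r-s)!)$. Hence $C\le6^rN^{r-1}$, independently of $d$, and $C=6N-5$ for $r=2$. The method is therefore suited to small $r$.

**Remark 3.** The masking noise has variance that grows like $\|x\|^2$. The rate $T^{-1/3}$ corresponds to the $\epsilon^{-6}$ complexity known for unbiased stochastic gradients with such variance [19], which ordinary SGD attains [20]. Our proof is self-contained and covers local steps.

## VI. Conclusion and Future Work

We determined the exact error floor of HIST and showed that, under a uniform partition, it is optimal among submodel methods up to an absolute factor. We also found the interaction order up to which the floor can be removed.

Several questions remain. When one cell holds more than half of the model, Theorem 1 applies, but we have no matching lower bound. We do not claim that the vanishing terms are optimal. Partial participation, over-the-air aggregation and an empirical study of (5) are left for future work.

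## Appendix

### A. Proof of Theorems 1–4

Fix a round $t$ and drop the index $t$ from the masks and their constants. Write

$$x=\bar x^t,\qquad K=EH,\qquad\eta=\gamma K,\qquad|Z|_t=(\mathbb E_t\|Z\|^2)^{1/2},\qquad h_j=\nabla f_j-\nabla f .$$

Consider families $X=(x_i)$ of client vectors, with $x_i\in\operatorname{range}P_j$ for $i\in\mathcal C_j$. Define

$$\|X\|^2=\sum_j\frac1{n_j}\sum_{i\in\mathcal C_j}\|x_i\|^2,\qquad MX=\sum_j\frac1{n_j}\sum_{i\in\mathcal C_j}x_i\in\mathbb R^d .$$

Let $\Pi$ replace each $x_i$ by its cell average. It is an orthogonal projection with $M\Pi=M$, and (1) gives $\|MX\|=\|\Pi X\|$. The round starts from the family $X_0$ with entries $P_jx$. This family satisfies $\Pi X_0=X_0$, $MX_0=x$ and $\|X_0\|=\|x\|$.

A *scheme of type $(\bar L,\bar\sigma)$* is HIST with local steps $x_i\leftarrow x_i-\gamma(A_i(x_i)+Z_i)$, subject to two conditions.

- The maps $A_i$ are drawn with the masks, are $\bar L$-Lipschitz, and take values in $\operatorname{range}P_j$.
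- Given the past, the noises $Z_i\in\operatorname{range}P_j$ are independent and centered, with second moments at most $\bar\sigma^2$.

We write $A(X)=(A_i(x_i))$ and set

$$G=MA(X_0),\qquad S=(I-\Pi)A(X_0).$$

In all the schemes below, the iterates have finite second moments by induction. The proofs use four lemmas, which are proved in Appendix B.

**Lemma 1.** *Let $\varphi$ be $\Lambda$-smooth and let $P$ be a random coordinate projection with $\mathbb EP=wI$. For every $x$,*

$$\big\|\mathbb E[P\nabla\varphi(Px)]-w\nabla\varphi(x)\big\|\le\kappa_0(w)\Lambda\|x\|.$$

*If $P$ selects whole units, the bound still holds after a differentiable separable function is added to $\varphi$.*

**Lemma 2.** *For all masks satisfying (1), all $x$, and $c\in\{0,2/N\}$,*

$$\Big\|\sum_jP_j\nabla f_j(P_jx)-\nabla f(x)\Big\|\le(2-c)\Lambda\|x\|+\Big\|\sum_jP_jh_j(cx)\Big\|.$$

**Lemma 3.** *Consider a scheme of type $(\bar L,\bar\sigma)$ with $\bar L\ge L$ and $\theta:=\eta\bar L\le1/24$. Suppose that nonnegative numbers $B,V',V'',\delta$, determined before the draw, satisfy $B\le V:=V'+V''$ and*

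$$\|\mathbb E_tG-\nabla f(x)\|\le B,\qquad|G|_t\le\|\nabla f(x)\|+V',\qquad|S|_t\le\delta+V''.$$

*Put $\zeta=\bar\sigma\sqrt{\tilde N/K}$, $\omega=\gamma\bar L(H\delta+\sqrt{NH}\,\bar\sigma)$ and $U_t=(\bar x^t-\bar x^{t+1})/\eta$. Then there is a number $W_t$, determined before the draw, such that for $0\le e<E$,*

$$|\nabla f(\hat x^{t,e})|_t\le W_t,\qquad\|\mathbb E_tU_t\|\le W_t+B,\qquad|U_t|_t\le W_t+V+\zeta, \tag{6}$$

$$W_t^2\le\frac{2\big(f(x)-\mathbb E_tf(\bar x^{t+1})\big)}\eta+(B+2\omega)^2+11\omega^2+96\theta V^2+24\theta\zeta^2. \tag{7}$$

**Lemma 4.** *Let $f$ be differentiable with interaction order at most $r$. Let $Q_s$ project onto a uniformly random set of $q_s$ units. Then*

$$\nabla f(x)=\sum_{s=1}^rc_s\,\mathbb E[Q_s\nabla f(Q_sx)].$$

*Moreover, the constant $C$ of Section V satisfies $C\ge1$.*

#### 1) Proof of Theorem 1

HIST has type $(L,\sigma)$, with $A_i=P_j\nabla F_i$ and $G=\sum_jP_j\nabla f_j(P_jx)$. We verify the three hypotheses of Lemma 3.

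In regime (R), for every fixed $y$,

$$\mathbb E_t\Big\|\sum_jP_jh_j(y)\Big\|^2=\sum_jw_j\|h_j(y)\|^2\le\rho\,\delta_1^2. \tag{8}$$

Real numbers $b_1,\dots,b_N$ with sum zero satisfy $b_j^2\le(1-1/N)\sum_{j'}b_{j'}^2$. Since $\sum_jh_j=0$, applying this to each coordinate gives, for arbitrary masks,

$$\Big\|\sum_jP_jh_j(y)\Big\|^2\le(N-1)\delta_1^2. \tag{9}$$

*Bias.* In regime (R), Lemma 1 applied to each $f_j$ gives

$$\Big\|\mathbb E_tG-\sum_jw_j\nabla f_j(x)\Big\|\le\kappa\Lambda\|x\|.$$

By the Cauchy–Schwarz inequality,

$$\Big\|\sum_jw_j\nabla f_j(x)-\nabla f(x)\Big\|=\Big\|\sum_j\big(w_j-\tfrac1N\big)h_j(x)\Big\|\le\chi\delta_1. \tag{10}$$

Thus $B=B_t$ is admissible. In regime (A), the same follows from Lemma 2 with $c=2/N$ and (9).

*Size of $G$.* Lemma 2 with $c=0$, together with (8) or (9), allows $V'=\sqrt\rho\,\delta_1+2L\|x\|$.

*Size of $S$.* The map $(I-\Pi)A$ is $L$-Lipschitz, so $\|S\|\le\|(I-\Pi)A(0)\|+L\|x\|$. Also,

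$$\mathbb E_t\|(I-\Pi)A(0)\|^2=\sum_j\frac1{n_j}\sum_{i\in\mathcal C_j}\mathbb E_t\big\|P_j(\nabla F_i(0)-\nabla f_j(0))\big\|^2\le\nu\delta_2^2 .$$

We may therefore take $\delta=\sqrt\nu\,\delta_2$ and $V''=L\|x\|$.

Now $V=V_t\ge B_t$ and $\theta\zeta^2=\gamma L\tilde N\sigma^2$. Take expectations in (7) and average over $t$. The function values telescope, so $\frac1T\sum_t\mathbb EW_t^2$ is at most the right side of (3). The first inequality of (6) gives both claims, since $\hat x^{t,0}=\bar x^t$. ∎

#### 2) Proof of Corollaries 1 and 2

Under a uniform partition, the left side of (10) is zero. The preceding proof then uses Assumptions 5 and 6 only at the origin.

Write $\omega=\theta\Omega$, where $\Omega=(\delta_2+\sigma\sqrt{N/H})/E$. Since $B_t\le2L\|\bar x^t\|$ and $15\theta\le1$,

$$(B_t+2\omega)^2+11\omega^2\le B_t^2+8\theta L^2\|\bar x^t\|^2+3\theta\Omega^2. \tag{11}$$

Insert (11), $V_t^2\le2\delta_1^2+18L^2\|\bar x^t\|^2$ and $\theta=1/(24\sqrt T)$ into (3). This gives Corollary 1.

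For Corollary 2, the maps $A_i=(Nw_j)^{-1}P_j\nabla F_i$ define a scheme of type $(CL,C\sigma)$, with $C\ge1$. Lemma 1 and $\kappa_0(w)\le2w$ allow $B=2\Lambda\|x\|$. Moreover, $|A(0)|_t^2\le C\Gamma^2$, so

$$\max\{|G|_t,|S|_t\}\le|A(X_0)|_t\le C(\Gamma+L\|x\|). \tag{12}$$

Apply Lemma 3 with $V'=V''=C(\Gamma+L\|x\|)$ and $\delta=0$. Telescoping and using (11) with $\Omega=C\sigma\sqrt{N/H}/E$ gives the claim. ∎

#### 3) Proof of Theorem 2

*The instance.* Let $u=\mathbf 1/\sqrt d$, $z=Ru$ and $\beta=\chi\delta_1+\kappa\Lambda R$. Let $\phi:\mathbb R\to\mathbb R$ have derivative $\phi'(s)=\min\{\max\{s,0\},R\}$. Define constant vectors

$$h_j=\frac{\delta_1(Nw_j-1)}\chi\,u\quad\text{in (R)},\qquad h_j=\frac{\delta_1}{\sqrt{N-1}}(NP_j-I)u\quad\text{in (A)},$$

with $h_j=0$ if $\chi=0$. In both cases $\sum_jh_j=0$ and $\frac1N\sum_j\|h_j\|^2\le\delta_1^2$. Give every client of cell $j$ the noiseless loss

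$$f_j(y)=\frac L2\|y\|^2-2\Lambda\phi(u^\top y)+\big\langle h_j-(\beta+(L-2\Lambda)R)u,\ y\big\rangle .$$

For any $y,y'$, there is $\lambda\in[0,1]$ with

$$\nabla f_j(y)-\nabla f_j(y')=(LI-2\Lambda\lambda uu^\top)(y-y').$$

Hence $f_j$ is $L$-smooth and $f_j-\frac{L-\Lambda}2\|\cdot\|^2$ is $\Lambda$-smooth. Each $f_j$ is bounded below because $\phi$ is Lipschitz. Finally, $\nabla f_j-\nabla f\equiv h_j$ and $\nabla f(z)=-\beta u$.

*The mean update vanishes at $z$.* Let $\Psi(y)=\sum_jf_j(P_jy)$. A round of HIST applies the map $\mathcal T(y)=y-\gamma\nabla\Psi(y)$ exactly $K$ times. Since $u^\top P_jz=w_jR$,

$$\nabla\Psi(z)=\sum_jP_j\big[h_j+(2\Lambda(1-w_j)R-\beta)u\big].$$

In regime (A) this is zero, because $P_jh_j=\sqrt{N-1}\,\delta_1P_ju$. In regime (R), its mean is $(\chi\delta_1+\kappa\Lambda R-\beta)u=0$. In both regimes its norm is a deterministic number $g_0$.

*The iterates approach $z$.* For some $\lambda_j\in[0,1]$,

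$$\nabla\Psi(y)-\nabla\Psi(y')=\Big(LI-2\Lambda\sum_j\lambda_jP_juu^\top P_j\Big)(y-y').$$

The matrix is symmetric with spectrum in $[\mu,L]$, where $\mu=L-2\Lambda\max_jw_j>0$. Thus $\mathcal T$ is $(1-\gamma\mu)$-Lipschitz, and $\|\mathcal T^kz-z\|\le k\gamma g_0$. Summing over the $K$ steps gives

$$\|\mathcal T^Kz-z+\eta\nabla\Psi(z)\|\le\tfrac12\eta^2Lg_0,\qquad\|\mathcal T^Kx-\mathcal T^Kz-(x-z)\|\le\eta L\|x-z\| .$$

Expand the squared norm of $\bar x^{t+1}-z=(\mathcal T^Kx-\mathcal T^Kz)+(\mathcal T^Kz-z)$. Using $\mathbb E_t\nabla\Psi(z)=0$ and $(1-\gamma\mu)^{2K}\le1-\eta\mu$, we obtain

$$\begin{aligned}\mathbb E_t\|\bar x^{t+1}-z\|^2&\le(1-\eta\mu)\|x-z\|^2+3\eta^2Lg_0\|x-z\|+\eta^2g_0^2\\&\le\Big(1-\frac{\eta\mu}2\Big)\|x-z\|^2+\eta^2g_0^2+\frac{9\eta^3L^2g_0^2}{2\mu}.\end{aligned}$$

Therefore

$$\limsup_{t\to\infty}\mathbb E\|\bar x^t-z\|^2\le\frac{2\eta g_0^2}\mu+\frac{9\eta^2L^2g_0^2}{\mu^2}.$$

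The claim follows because $\|\hat x^{t,e}-z\|\le\|\bar x^t-z\|+\eta g_0$ and $\eta=\theta/L$. ∎

#### 4) Proof of Theorem 3

Choose one coordinate from each of $r$ different units, and let $J$ project onto these coordinates. Put

$$u=\frac{J\mathbf 1}{\sqrt r},\qquad z=Ru,\qquad c=\frac{2R}{2-\alpha},\qquad\varrho=\alpha c .$$

Let $\psi(y)=b(\|Jy-cu\|)$, where

$$b(s)=\begin{cases}\varrho^2/4-s^2/2,&0\le s\le\varrho/2,\\(\varrho-s)^2/2,&\varrho/2\le s\le\varrho,\\0,&s\ge\varrho.\end{cases}$$

The function $b$ is continuously differentiable, with $|b'(s)|\le s$ and $|b''|\le1$ on each piece. Hence $\psi$ is $1$-smooth. Since $\|z-cu\|=\varrho/2$, we have $\|\nabla\psi(z)\|=\varrho/2=\tau R$.

If $y$ has at most $q$ nonzero units, at least $r-q$ of the chosen coordinates vanish. Then $\|Jy-cu\|^2\ge c^2(r-q)/r=\varrho^2$, so $\psi(y)=0$ and $\nabla\psi(y)=0$.

The two losses $f_\pm(y)=\frac L3\|y-z\|^2\pm\Lambda\psi(y)$ have all the stated properties. They give identical answers to every permitted query, so $\hat x$ has the same law under both.

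For any $y$, put $v=\|y-z\|$. Since $2L/3\ge2\Lambda$ and $\|\nabla\psi(y)\|\ge\tau R-v$,

$$\begin{aligned}\frac{\|\nabla f_+(y)\|^2+\|\nabla f_-(y)\|^2}2&\ge\Lambda^2\big(4v^2+\|\nabla\psi(y)\|^2\big)\\&\ge\frac{\Lambda^2}2\big(2v+\|\nabla\psi(y)\|\big)^2\ge\frac{\Lambda^2}2(\tau R+v)^2 .\end{aligned}$$

Because $\tau\le1$, we have $\tau R+v\ge\tau(R+v)\ge\tau\max\{R,\|y\|\}$. Take expectations at $y=\hat x$. At least one of $f_+$ and $f_-$ satisfies the claim. ∎

#### 5) Proof of Theorem 4

The maps $A_i(y)=\frac1N\sum_{s=1}^rc_sQ_{j,s}\nabla F_i(Q_{j,s}y)$ define a scheme of type $(CL,C\sigma)$. Thus $\bar L=CL$ and $\theta=T^{-2/3}/32$.

Each $Q_{j,s}$ has the law of $Q_s$. Averaging over cells and applying Lemma 4 gives $\mathbb E_tG=\nabla f(x)$, so we may take $B=0$. Since $\mathbb E_tQ_{j,s}=(q_s/m)I$ and $q_s/m\le1/N$, the triangle inequality gives $|A(0)|_t\le C\Gamma$. Hence (12) holds, and Lemma 3 applies with $\delta=0$ and $V_t=2C(\Gamma+L\|\bar x^t\|)$.

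Let $\overline{V^2}=\frac1T\sum_{t<T}\mathbb EV_t^2$. Telescoping (7) yields

$$\mathcal G_T\le\frac1T\sum_{t<T}\mathbb EW_t^2\le\mathcal R:=\frac{2\Delta}{\eta T}+15\omega^2+24\theta\zeta^2+96\theta\overline{V^2}<\infty. \tag{13}$$

It remains to control $\overline{V^2}$. Write $\bar x^t-\bar x^0=-\eta\sum_{t'<t}U_{t'}$, and split each $U_{t'}$ into its conditional mean and a martingale difference. By (6) and (13), for $t\le T$,

$$\mathbb E\|\bar x^t-\bar x^0\|^2\le2\eta^2T^2\mathcal R+6\eta^2T\big(\mathcal R+\overline{V^2}+\zeta^2\big).$$

Both $\mathcal R$ and $\overline{V^2}+\zeta^2$ are at most $\mathcal R/(24\theta)$. Therefore

$$\bar L^2\,\mathbb E\|\bar x^t-\bar x^0\|^2\le\big(2\theta^2T^2+\tfrac12\theta T\big)\mathcal R .$$

Since $V_t^2\le2V_0^2+8\bar L^2\|\bar x^t-\bar x^0\|^2$,

$$96\theta\overline{V^2}\le192\theta V_0^2+\big(1536\theta^3T^2+384\theta^2T\big)\mathcal R\le192\theta V_0^2+\frac{27}{64}\mathcal R .$$

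Substituting this into the definition of $\mathcal R$ and rearranging gives

$$\mathcal R\le\frac{4\Delta}{\eta T}+384\theta V_0^2+48\theta\zeta^2+30\omega^2 .$$

Finally, $\eta=\theta/(CL)$, and both $\zeta^2$ and $\omega^2/\theta^2$ are at most $C^2N\sigma^2/(EH)$. Inserting the value of $\theta$ completes the proof. ∎

### B. Proof of Lemmas

#### 1) Proof of Lemma 1

Let $c=\min\{2w,1\}$. The vector to be bounded equals

$$\mathbb E\big[P(\nabla\varphi(Px)-\nabla\varphi(cx))\big]+w\big(\nabla\varphi(cx)-\nabla\varphi(x)\big).$$

For a unit vector $v$, we have $\mathbb E\|Pv\|^2=w$. Also, $\mathbb E\|Px-cx\|^2=(w-2cw+c^2)\|x\|^2$. Pair the first term with $v$ and apply the Cauchy–Schwarz inequality. This bounds the total norm by

$$\Big(\sqrt{w(w-2cw+c^2)}+w(1-c)\Big)\Lambda\|x\| .$$

The coefficient is $2w(1-w)$ if $c=2w$, and $\sqrt{w(1-w)}$ if $c=1$.

A separable $g$ satisfies $P\nabla g(Px)=P\nabla g(x)$. It therefore contributes zero to the vector being bounded. ∎

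#### 2) Proof of Lemma 2

Put $\varphi_j=f_j-g$ and $\varphi=f-g$, all of which are $\Lambda$-smooth. Since $\sum_jP_j\nabla g(P_jx)=\nabla g(x)$, the vector to be bounded equals

$$\sum_jP_j\big(\nabla\varphi_j(P_jx)-\nabla\varphi_j(cx)\big)+\sum_jP_jh_j(cx)+\big(\nabla\varphi(cx)-\nabla\varphi(x)\big).$$

The summands in the first sum are orthogonal. Its squared norm is therefore at most

$$\Lambda^2\sum_j\|P_jx-cx\|^2=\Lambda^2(1-2c+Nc^2)\|x\|^2=\Lambda^2\|x\|^2 .$$

The last term has norm at most $(1-c)\Lambda\|x\|$. ∎

#### 3) Proof of Lemma 3

*Drift.* Index the local steps by $k=eH+h$, with $0\le h<H$. Let $X_k$ be the family of client models before step $k$, and let $Z_k$ be the family of noises at that step. Put

$$a=\|\nabla f(x)\|,\qquad D=\bar L\max_{k<K}|X_k-X_0|_t .$$

Unrolling the updates gives

$$X_k-X_0=-\gamma\sum_{k'<eH}\Pi\big(A(X_{k'})+Z_{k'}\big)-\gamma\sum_{k'=eH}^{k-1}\big(A(X_{k'})+Z_{k'}\big).$$

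We split the right side into three parts.

- The differences $A(X_{k'})-A(X_0)$ contribute at most $\gamma KD$ in the norm $|\cdot|_t$.
- The terms $A(X_0)$ add up to $-\gamma(k\Pi A(X_0)+hS)$. They contribute at most $\gamma(K|G|_t+H|S|_t)$.
- The noise equals $-\gamma\sum_{k'<k}\Pi Z_{k'}-\gamma\sum_{k'=eH}^{k-1}(I-\Pi)Z_{k'}$. Each sum consists of martingale differences, with $|\Pi Z_{k'}|_t^2\le\tilde N\bar\sigma^2$ and $|Z_{k'}|_t^2\le N\bar\sigma^2$. It contributes at most $\gamma(K\zeta+\sqrt{NH}\,\bar\sigma)$.

Multiply by $\bar L$ and put $Y=a+D+V+\zeta$. We obtain

$$D\le\theta Y+\omega,\qquad\text{and hence}\qquad(1-\theta)Y\le a+V+\zeta+\omega. \tag{14}$$

*Proof of (6).* Set $W_t=a+D$. Since $\hat x^{t,e}-x=M(X_{eH}-X_0)$, smoothness gives the first inequality. Next,

$$U_t=G+\frac1K\sum_{k<K}M\big(A(X_k)-A(X_0)\big)+\frac1K\sum_{k<K}MZ_k .$$

In the norm $|\cdot|_t$, the second term is at most $D$ and the third is at most $\zeta$. The third term is also centered. Hence

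$$\|\mathbb E_tU_t-\nabla f(x)\|\le B+D,\qquad|U_t|_t\le Y, \tag{15}$$

which gives the other two inequalities.

*Proof of (7).* Let $\Delta_t=(f(x)-\mathbb E_tf(\bar x^{t+1}))/\eta$. Smoothness, (15) and $\eta L\le\theta$ give

$$2\Delta_t\ge2a^2-2a(B+D)-\theta Y^2 .$$

By (14) and $a\le Y$, we have $4aD\le4\theta Y^2+4a\omega$ and $D^2\le2\theta^2Y^2+2\omega^2$. With $y=|a-B-2\omega|$, it follows that

$$\begin{aligned}W_t^2-2\Delta_t&\le-a^2+2aB+4aD+D^2+\theta Y^2\\&\le(B+2\omega)^2-y^2+2\omega^2+(5+2\theta)\theta Y^2 .\end{aligned} \tag{16}$$

Since $B\le V$, (14) gives $(1-\theta)Y\le y+2V+\zeta+3\omega$. For $\theta\le1/24$, we have $(5+2\theta)/(1-\theta)^2\le6$. Therefore

$$(5+2\theta)\theta Y^2\le24\theta\big(y^2+4V^2+\zeta^2+9\omega^2\big)\le y^2+96\theta V^2+24\theta\zeta^2+9\omega^2 .$$

Inserting this into (16) cancels $y^2$ and proves (7). ∎

#### 4) Proof of Lemma 4

Fix $x$. For $b\in\{0,1\}^m$, let $P_b$ project onto the units selected by $b$. The map $b\mapsto f(P_bx)$ is a sum of functions of at most $r$ bits. It is therefore a multilinear polynomial of degree at most $r$.

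Let $b$ be uniform among vectors with exactly $n$ ones, where $0\le n\le m$. A monomial of degree $k$ then has mean

$$\frac{n(n-1)\cdots(n-k+1)}{m(m-1)\cdots(m-k+1)} .$$

Thus $\mathbb Ef(P_bx)$ is a polynomial in $n$ of degree at most $r$. Lagrange interpolation at the distinct nodes $q_0,\dots,q_r$, evaluated at $n=m$, gives

$$f(x)=c_0f(0)+\sum_{s=1}^rc_s\,\mathbb Ef(Q_sx).$$

The expectations are finite sums, so differentiating in $x$ proves the identity.

The same interpolation applied to the polynomial $n\mapsto n$ gives $Nq=\sum_{s\ge1}c_sq_s\le q\sum_{s\ge1}|c_s|$. Hence $C\ge1$. ∎
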